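# Fast Minimax Rates for General High-rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Each entry of an $n\times n$ positive semi-definite (PSD) matrix $A$, with entries bounded by $\alpha$, is revealed with probability $p$. We give a polynomial-time estimator with
$$\mathbb E\|\widehat A-A\|_F^2\le C\sum_{j}\min\{\sigma_j(A),\ \alpha/p\}^2 .$$
It resolves the spectrum down to $\alpha/p$, whereas spectral methods stop at $\alpha\sqrt{n/p}$. Nothing is assumed about rank, incoherence or spectral gaps, and there is no factor of $\log n$. The result and its proof have three consequences.

1. *Minimax rates*: the bound is optimal up to a universal constant for every decay profile of the eigenvalues, under a mild trace condition. For eigenvalues $j^{-\beta}$ and $N$ observed entries the minimax risk is $(n/N)^{(2\beta-1)/\beta}$. This is the square of the rate conjectured by Du, Wang and Singh.
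2. *Relative-error completion*: a $(1+\epsilon)$-optimal rank-$k$ approximation can be computed once $p\ge C(\epsilon^{-1}+\log k)\,\alpha/\sigma_{k+1}(A)$.
3. *General matrices*: the bound extends to every rectangular matrix, with $\alpha$ the largest diagonal entry of $(AA^\top)^{1/2}$ and $(A^\top A)^{1/2}$.

## 1 Introduction

Consider a PSD matrix $A$ of arbitrary rank, each entry of which is revealed with probability $p$. Suppose that all we know in advance is a bound $\alpha$ on its entries. This is the situation for kernel and correlation matrices. It is also the high-rank completion model of Du, Wang and Singh [7], whose $\mu_0$-spikeness condition corresponds to $\alpha=\mu_0\|A\|_F/n$.

The rescaled zero-filled matrix lies within about $\alpha\sqrt{n/p}$ of $A$ in spectral norm, and [7] shows that its truncated SVD recovers the spectrum above that level. The same level governs nuclear-norm penalization [16, 19], universal singular value thresholding [5] and the model-free analysis of factored least squares [6]. It is the right level when the observations carry noise of size $\alpha$. Conjecture 4.1 of [7] asserts that the resulting rate is also optimal without noise.

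We show that the right level is $\alpha/p$, which is smaller by the square root of the number of observations per row. To see where it comes from, note that a PSD component with eigenvalue $\sigma$ must occupy at least $\sigma/\alpha$ coordinates. A block of that size has about $p\sigma/\alpha$ observations per row, so it cannot be recovered when $\sigma\ll\alpha/p$. Our main theorem says that disjoint blocks are essentially the worst case, however the components of $A$ overlap and however many scales its spectrum contains.

We now describe the consequences and the earlier work on each.

**Minimax rates.** The lower bounds of Negahban and Wainwright [19], which motivated the conjecture, concern noisy observations. For exact observations, the closest result we know is due to Foygel and Srebro [9]. Their max-norm estimator has squared error $n\alpha^2/p$ up to logarithmic factors. This already conflicts with the conjectured exponent, but it does not improve when the spectrum decays. Our bound is at most $Cn\alpha^2/p$ in the worst case and is optimal for each decay profile.

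**Relative-error completion.** Put $r=n\alpha/\sigma_{k+1}(A)$. For error $(1+\epsilon)\|A-A_k\|_F$, Theorem 2.3 of [7] needs of order $r^2\max\{\epsilon^{-4},k^2\}\log n$ observations per row. We need of order $r(\epsilon^{-1}+\log k)$. Hardt and Wootters [12] assume incoherence and a spectral gap. Kelner et al. [15] assume incoherent or regular subspaces and lose a factor $k^{1.5+o(1)}$ in the error. The algorithms of [2, 18] achieve relative error for all PSD matrices, but they choose which entries to read.

**General matrices.** Exactly low-rank incoherent matrices can now be completed at optimal or nearly optimal sample size [3, 23]. On that class those results are stronger than ours when the condition number is large. Our extension concerns matrices of any rank, and it remains informative with a constant number of observations per row.

**Techniques.** Several ingredients are borrowed.

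- Correcting a residual with fresh samples goes back to Gross [10]; see also [14].
- Grothendieck's inequality replaces spectral-norm bounds for sparse random matrices in [11, 21].
- Gaussian comparison is applied to inhomogeneous matrices in [22].
- Our debiasing term is the local linear approximation [25] of the minimax concave penalty [24].
- The lower bound uses unobserved rows, as in [4].

The new step is Lemma 3.1. It controls the sampling error in terms of the distance between matrix square roots, using only the total variance of that error.

**Notations.** The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $A_k$ is a best rank-$k$ approximation. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Scalar functions, such as $x_+=\max\{x,0\}$, act on symmetric matrices through their eigenvalues. For an orthogonal projector $P$ we put $P^\perp=I-P$. The letters $c,C$ denote positive universal constants.

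A *sample of rate $p$* is a symmetric random set $\Omega$ that contains each position $(i,j)$, $i\le j$, independently with probability $p$. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. As usual, the estimator sees both $\Omega$ and $\mathcal P_\Omega A$.

## 2 Fast-rate Completion and Applications

Let
$$\mathcal K=\{Z\succeq 0:\ Z_{ii}\le\alpha\text{ for all }i\}$$
be the set of PSD matrices with entries bounded by $\alpha$, and let $\Pi$ be the Frobenius projection onto $\mathcal K$. Given a current estimate $X$, a fresh sample $\Omega'$ of rate $q$ and a threshold $\tau>0$, define
$$Y=X+q^{-1}\mathcal P_{\Omega'}(A-X),\qquad \mathrm{Step}(X;q,\tau)=\Pi\Big(Y-\tfrac14(\tau I-X)_+\Big).\tag{1}$$

Put $C_0=10^6$ (we do not optimize constants), $L=\lceil np\rceil$, and
$$q_t=\frac{p}{4t\log^2(t+1)},\qquad \tau_t=\frac{12C_0\alpha}{q_t}\qquad(t\ge1).$$
Since $\sum_tq_t\le p$, the observations provide independent samples of rates $q_1,\dots,q_L$ (Lemma C.1). Start from $X_L=0$ and compute $X_{t-1}=\mathrm{Step}(X_t;q_t,\tau_t)$ for $t=L,\dots,1$. The estimator is $\widehat A=X_0$.

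**Theorem 2.1.** *Let $h(x)=x/\log^2(e+x)$. For every $A\in\mathcal K$ and every $p\in(0,1]$,*
$$\mathbb E\|\widehat A-A\|_F^2\ \le\ 14\sum_{j=1}^n\sigma_j^2\exp\Big\{-c\,h\Big(\frac{p\sigma_j}{\alpha}\Big)\Big\}\ \le\ C\sum_{j=1}^n\min\Big\{\sigma_j,\frac\alpha p\Big\}^2.\tag{2}$$

**Remark 2.1.** The estimator uses only $\alpha$ and $p$. It needs no cut-off rank and no knowledge of the spectrum. For completion, this answers the model selection question in Section 4.1 of [7].

**Remark 2.2.** By Lagrange duality, $\Pi(M)=(M-\Gamma)_+$ for a nonnegative diagonal matrix $\Gamma$. Each step is therefore a truncated eigendecomposition after a diagonal shift, as in the nearest correlation matrix problem [13]. This is a semidefinite program, solvable to any prescribed accuracy in polynomial time. We treat it as exact. Feasible solutions within distance $\eta$ add at most $4\eta$ to the bound on the root-mean-square error, because the recursion (6) below contracts.

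### 2.1 Minimax rates

Fix $\sigma=(\sigma_1\ge\dots\ge\sigma_n\ge0)$. Let $R_=(\sigma)$ be the minimax value of $\mathbb E\|\widehat A-A\|_F^2$ over the matrices in $\mathcal K$ with spectrum $\sigma$. Let $R_\le(\sigma)$ be the minimax value over those with $\sigma_j(A)\le\sigma_j$ for all $j$. Every matrix in $\mathcal K$ has trace at most $n\alpha$, and the next theorem asks for this with a constant to spare.

**Theorem 2.2.** *Suppose $\sum_j\sigma_j\le n\alpha/8$ and $p\le1/2$, and let $m=\lfloor n/4\rfloor$. Then*
$$R_=(\sigma)\ge\frac14\sum_{j\le m}(\sigma_j-\sigma_{m+1})^2\exp\Big\{-\frac{4p\sigma_j}{\alpha}\Big\},\tag{3}$$
*and*
$$c\sum_j\min\{\sigma_j,\alpha/p\}^2\ \le\ R_\le(\sigma)\ \le\ C\sum_j\min\{\sigma_j,\alpha/p\}^2 .\tag{4}$$

Some subtraction is unavoidable in (3), since a multiple of the identity is determined by its spectrum.

The quantity $R_1(\mu_0,\beta,n,N)$ in Question 1 of [7] is $R_=(\sigma)$ with $\sigma_j=j^{-\beta}$, $\alpha=\mu_0\|\sigma\|_2/n$ and $p=N/n^2$.

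**Corollary 2.1 (Power-law spectral decay).** *Let $\beta>1$, $\mu_0\ge8\sum_{j\ge1}j^{-\beta}$ and $\mu_0n\le N\le n^2/2$. Then, with constants depending only on $\beta$,*
$$R_1(\mu_0,\beta,n,N)\asymp\Big(\frac{\mu_0n}{N}\Big)^{\frac{2\beta-1}{\beta}}.$$

The conjectured exponent was $(2\beta-1)/(2\beta)$, so the completion half of Conjecture 4.1 of [7] is false. In the remaining range $1/2<\beta\le1$, the class is empty for fixed $\mu_0$ and large $n$, because spikeness forces $\operatorname{tr}A\le\mu_0\|A\|_F$.

**Corollary 2.2 (Exponential spectral decay).** *Let $\sigma_j=e^{-\gamma j}$ with $\gamma>0$. Under the conditions of Theorem 2.2, if $\alpha/p\le\sigma_1$, then $R_=(\sigma)\asymp(\alpha/p)^2$, with constants depending only on $\gamma$.*

### 2.2 Relative-error completion

**Theorem 2.3.** *Let $1\le k<n$ and $\epsilon,\delta\in(0,1]$. For a sufficiently large universal constant $C$, put*
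$$\tau=C\,\frac\alpha p\Big(\frac1\epsilon+\log\frac k\delta\Big).$$
*There is a polynomial-time estimator $\widetilde A$ of rank at most $k$ such that every $A\in\mathcal K$ with $\sigma_k\ge\tau$ satisfies*
$$\mathbb E\|\widetilde A-A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+\delta\tau^2 .$$

Take $\delta=\epsilon$ and suppose $\sigma_{k+1}\ge\tau$. Then $\tau^2\le\|A-A_k\|_F^2$, and we obtain
$$\mathbb E\|\widetilde A-A\|_F^2\le(1+2\epsilon)\|A-A_k\|_F^2\qquad\text{if}\qquad p\ge\frac{C\alpha}{\sigma_{k+1}}\Big(\frac1\epsilon+\log k\Big).$$
The excess error of a rank-$k$ matrix is nonnegative, so Markov's inequality gives relative error $1+O(\epsilon)$ with probability $0.9$.

For constant $\epsilon$ this sampling rate is optimal. Indeed, apply (3) to $k+1\le n/4$ equal nonzero eigenvalues. A risk of at most $2\|A-A_k\|_F^2$ then requires $p\ge\frac{\alpha}{4\sigma_{k+1}}\log\frac{k+1}8$.

### 2.3 General matrices

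Without positivity, a bound on the entries does not suffice for (2). A single row of random entries $\pm\alpha$ has singular value $\alpha\sqrt n$ and cannot be completed. The appropriate replacement is the diagonal of the matrix absolute value. A quantity of this kind is used for entrywise estimation in [8].

**Theorem 2.4.** *Let $A$ be a real rectangular matrix whose entries are revealed independently with probability $p$. Suppose the diagonal entries of $(AA^\top)^{1/2}$ and $(A^\top A)^{1/2}$ are at most $\alpha$. Then a polynomial-time estimator that uses only $\alpha$ and $p$ satisfies (2), with the sums running over the singular values of $A$.*

## 3 Proof Sketch of Theorem 2.1

This section states the three lemmas behind the theorem. Complete proofs are in Appendix A.

In (1) we have $Y=A+W$. Given $X$, the entries of $W$ on and above the diagonal are independent and centered, and
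$$\mathbb E\|W\|_F^2\le q^{-1}\|X-A\|_F^2.\tag{5}$$
So the noise shrinks as the estimate improves. The usual next step would be to bound the spectral norm of $W$. That requires control of every row and entry of $X-A$, and it costs logarithmic factors. We use instead a bound that depends on the total variance alone.

**Lemma 3.1.** *Let $W$ be a symmetric random matrix with independent centered entries on and above the diagonal. Let $\mathcal V$ be the set of $n\times n$ matrices whose rows have norm at most $b$. For every fixed $V_0\in\mathcal V$ and $\kappa>0$,*
$$\mathbb E\sup_{V\in\mathcal V}\Big\{\langle W,VV^\top-V_0V_0^\top\rangle-\kappa\|V-V_0\|_F^2\Big\}\le\frac{642\,b^2}{\kappa}\,\mathbb E\|W\|_F^2 .$$

The square root of a matrix in $\mathcal K$ has rows of norm at most $\sqrt\alpha$, so the lemma applies to square roots. Their distance splits into a Frobenius term and a trace term.

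**Lemma 3.2.** *Let $M,M'\succeq0$. Suppose the nonzero eigenvalues of $M$ are at least $\tau$, and let $P$ project onto its range. Then*
$$\|M'^{1/2}-M^{1/2}\|_F^2\le\tau^{-1}\|M'-M\|_F^2+\operatorname{tr}(P^\perp M').$$

The projection in (1) absorbs the Frobenius term, and the shift $\frac14(\tau I-X)_+$ cancels the trace term. As a result, each step contracts towards a smoothly truncated SVD of the *unknown* matrix. For $x\ge0$ define
$$f_\tau(x)=\min\{x,\ (4x-\tau)_+/3\}.$$
This function vanishes on $[0,\tau/4]$, equals $x$ on $[\tau,\infty)$, and is linear in between.

**Lemma 3.3.** *For $A\in\mathcal K$ and any fixed symmetric $X$, the matrix $Z=\mathrm{Step}(X;q,\tau)$ satisfies*
$$\mathbb E\|Z-f_\tau(A)\|_F^2\le\frac1{12}\|X-f_\tau(A)\|_F^2+\frac{C_0\alpha}{q\tau}\|X-A\|_F^2 .$$

A sample of rate proportional to $\alpha/\tau$ therefore halves the squared error, up to the mass of the eigenvalues below $\tau$. An eigenvalue $\sigma_j$ lies above the threshold during roughly the last $c\,h(p\sigma_j/\alpha)$ steps, and this gives (2).

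## 4 Discussion

### 4.1 The exponent for a known spectrum

The rates in (4) and in both corollaries are sharp. For a general known spectrum a small gap remains: the exponent is of order $x/\log^2(e+x)$ in (2) and of order $x$ in (3), where $x=p\sigma_j/\alpha$. The loss comes from dividing the sample among the scales of the spectrum. Theorem 2.3 avoids it at one prescribed scale. We do not know whether it can be avoided at all scales simultaneously.

### 4.2 Noisy observations

The contraction relies on (5), whose right side vanishes at $X=A$. Additive noise puts a floor under this variance. Our results concern exact observations and do not bear on the de-noising half of the conjecture in [7].

## Appendix A: Proofs of Theorems 2.1–2.4

### A.1 Upper bound

**Proof of Lemma 3.1.** Put $D=V-V_0$. Its rows have norm at most $2b$, and
$$\langle W,VV^\top-V_0V_0^\top\rangle=2\langle WV_0,D\rangle+\langle W,DD^\top\rangle .$$
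We give half of the penalty to each term. For the first,
$$2\langle WV_0,D\rangle-\tfrac\kappa2\|D\|_F^2\le2\|WV_0\|_F^2/\kappa .$$
The entries in each row of $W$ are independent and centered, so $\mathbb E\|WV_0\|_F^2\le b^2\,\mathbb E\|W\|_F^2$.

It remains to show that $\mathbb EF(W)\le640\,b^2\,\mathbb E\|W\|_F^2/\kappa$, where
$$F(W)=\sup\Big\{\langle W,DD^\top\rangle-\tfrac\kappa2\|D\|_F^2:\ \text{all rows $d_i$ of $D$ satisfy }\|d_i\|\le2b\Big\}.$$

*Symmetrization.* Let $W'$ be an independent copy of $W$. Let $g$ be an independent symmetric matrix with independent standard normal entries for $i\le j$, and let $s$ be its matrix of signs. Write $\circ$ for the entrywise product. Since $F$ is convex and $\mathbb E|g_{ij}|=\sqrt{2/\pi}$,
$$\mathbb EF(W)\le\mathbb EF(W-W')=\mathbb EF(s\circ(W-W'))\le\mathbb EF(2s\circ W)\le\mathbb EF(\sqrt{2\pi}\,g\circ W).$$

*Reduction to scalars.* Condition on $W$. Set $w_{ij}=2W_{ij}$ for $i<j$, $w_{ii}=W_{ii}$, and $w_{ij}=0$ for $i>j$. Then
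$$\sum_{i,j} w_{ij}^2\le2\|W\|_F^2,\qquad \langle g\circ W,DD^\top\rangle=\sum_{i,j} g_{ij}w_{ij}\langle d_i,d_j\rangle .$$
Apply Grothendieck's inequality (Lemma C.2) to the matrix with entries $g_{ij}w_{ij}\|d_i\|\|d_j\|$. At the cost of a factor $K_G$, it replaces $\langle d_i,d_j\rangle$ by $x_iy_j$, where $x_i=\pm\|d_i\|$ and $y_j=\pm\|d_j\|$. These vectors satisfy $\|x\|^2=\|y\|^2=\|D\|_F^2$, so the penalty is preserved. With $K=\sqrt{2\pi}K_G$, for which $K^2<20$, we get
$$F(\sqrt{2\pi}\,g\circ W)\le\sup_{x,y\in[-2b,2b]^n}\Big\{K\sum_{i,j}g_{ij}w_{ij}x_iy_j-\tfrac\kappa4(\|x\|^2+\|y\|^2)\Big\}.$$

*Gaussian comparison.* On this cube,
$$(x_iy_j-x_i'y_j')^2\le8b^2\big[(x_i-x_i')^2+(y_j-y_j')^2\big].$$
Put $r_i^2=\sum_jw_{ij}^2$ and $c_j^2=\sum_iw_{ij}^2$, and let $\xi_i,\xi_j'$ be independent standard normals. By Lemma C.3, the expected supremum is at most
$$\mathbb E\sup_{x,y}\Big\{\sqrt8\,bK\Big(\sum_i\xi_ir_ix_i+\sum_j\xi_j'c_jy_j\Big)-\tfrac\kappa4(\|x\|^2+\|y\|^2)\Big\}.$$
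Maximizing over all $x,y\in\mathbb R^n$ bounds this by
$$\frac{8b^2K^2}{\kappa}\Big(\sum_i r_i^2+\sum_j c_j^2\Big)\le\frac{640\,b^2}{\kappa}\|W\|_F^2.\qquad\square$$

**Proof of Lemma 3.2.** Let $(a_i,u_i)$ and $(a_j',v_j)$ be the eigenpairs of $M$ and $M'$. By Lemma C.4, the left side equals
$$\sum_{i,j}\Big(\sqrt{a_i}-\sqrt{a_j'}\Big)^2\langle u_i,v_j\rangle^2 .$$
If $a_i\ge\tau$, the first factor is at most $(a_i-a_j')^2/\tau$. By Lemma C.4 again, these terms sum to at most $\|M-M'\|_F^2/\tau$. The terms with $a_i=0$ sum to $\operatorname{tr}(P^\perp M')$. $\square$

**Proof of Lemma 3.3.** Write $B=f_\tau(A)$, $\Delta=Z-B$ and $\psi(x)=(\tau-x)_+/4$. Since $0\preceq B\preceq A$, we have $B\in\mathcal K$. Checking the three linear pieces of $f_\tau$ gives
$$A-B=\psi(B)-R,\qquad R=(\tfrac\tau4I-A)_+,\qquad RB=0 .$$
Let $P$ project onto the eigenvectors of $A$ with eigenvalue at least $\tau/8$. Then $\tau P\preceq8A$ and $R\succeq\frac\tau8P^\perp$, and the range of $B$ lies in that of $P$.

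The matrix $Z$ is the projection of $A+W-\psi(X)$ onto a convex set containing $B$. Hence $\langle A+W-\psi(X)-Z,\Delta\rangle\ge0$, that is,
$$\|\Delta\|_F^2\le\langle W,\Delta\rangle+\langle\psi(B)-\psi(X),\Delta\rangle-\langle R,Z\rangle .$$
As $\psi$ is $\frac14$-Lipschitz and $Z\succeq0$, Lemma C.4 gives
$$\|\Delta\|_F^2\le\langle W,\Delta\rangle+\tfrac14\|X-B\|_F\|\Delta\|_F-\tfrac\tau8u,\tag{A.1}$$
where $u=\operatorname{tr}(P^\perp Z)$.

Set $M=B+\tau P$ and $M'=Z+\tau P$. Both are PSD with diagonal at most $9\alpha$, and $M'-M=\Delta$. The matrix $M$ is deterministic, has the same range as $P$, and has nonzero eigenvalues at least $\tau$. Apply Lemma 3.1 with $V_0=M^{1/2}$, $V=M'^{1/2}$, $b^2=9\alpha$ and $\kappa=\tau/8$, and then Lemma 3.2. This gives
$$\langle W,\Delta\rangle\le\tfrac18\|\Delta\|_F^2+\tfrac\tau8u+G,\qquad \mathbb EG\le\frac{C_0\alpha}{2\tau}\,\mathbb E\|W\|_F^2,\tag{A.2}$$
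where $G$ is the supremum in Lemma 3.1.

Insert (A.2) into (A.1) and use $\frac14xy\le\frac1{24}x^2+\frac38y^2$. We obtain $\|\Delta\|_F^2\le\frac1{12}\|X-B\|_F^2+2G$. Taking expectations and using (5) proves the lemma. $\square$

**Proof of Theorem 2.1.** Put $e_t=\mathbb E\|X_t-A\|_F^2$ and $T_t=\sum_{j:\,\sigma_j<\tau_t}\sigma_j^2$, so that $\|A-f_{\tau_t}(A)\|_F^2\le T_t$. The sample used at step $t$ is independent of $X_t$, and $C_0\alpha/(q_t\tau_t)=1/12$. Lemma 3.3 therefore gives
$$e_{t-1}\le2T_t+2\Big(\frac{2e_t+2T_t}{12}+\frac{e_t}{12}\Big)\le\frac12e_t+3T_t.\tag{6}$$

Let $t_j$ be the number of $t\ge1$ with $\tau_t\le\sigma_j$. The thresholds increase with $t$. Moreover $\tau_t\ge t\alpha/p$ and $\sigma_j\le\operatorname{tr}A\le n\alpha$, so $t_j\le L$. Iterating (6),
$$e_0\le\sum_j\sigma_j^2\Big(2^{-L}+3\sum_{t>t_j}2^{1-t}\Big)\le14\sum_j\sigma_j^2\,2^{-(t_j+1)} .$$

Put $x=p\sigma_j/\alpha$ and $v=t_j+1$. The inequality $\tau_v>\sigma_j$ reads $48C_0\,v\log^2(v+1)>x$. If $v\le x$, it implies $v\ge h(x)/(48C_0)$. If $v>x$, the same conclusion is trivial. This proves the first inequality in (2), with $c=(\log2)/(48C_0)$. The second follows because $x^2e^{-ch(x)}$ is bounded and is at most $x^2$. $\square$

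### A.2 Lower bound

**Proof of Theorem 2.2.** The trace condition gives $\sigma_{m+1}\le\alpha/2$. For $j\le m$ let
$$s_j=\max\{2,\lceil2\sigma_j/\alpha\rceil\}\le2+2\sigma_j/\alpha,$$
so that $\sum_{j\le m}s_j\le n$.

We build a block diagonal matrix $A$ with spectrum $\sigma$. Block $j$ has size $s_j$ and has the all-ones vector as an eigenvector with eigenvalue $\sigma_j$. Its other $s_j-1$ eigenvalues are taken, without repetition, from the list $\sigma_{m+1},\dots,\sigma_n$. The unused eigenvalues form blocks of size one. The diagonal of block $j$ is at most $\sigma_j/s_j+\sigma_{m+1}\le\alpha$, so $A\in\mathcal K$.

The off-diagonal entries of block $j$ sum to $s_j\sigma_j$ minus its trace, which is at least $(s_j-1)(\sigma_j-\sigma_{m+1})$. There are $s_j(s_j-1)$ of them. By Cauchy–Schwarz, their squares sum to at least $\frac12(\sigma_j-\sigma_{m+1})^2$.

Take the unknown matrix to be $DAD$, where $D$ is diagonal with independent uniform signs. It has the same spectrum and diagonal as $A$. Fix an index $i$ in block $j$. The probability that no off-diagonal position of row $i$ inside that block is observed is
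$$(1-p)^{s_j-1}\ge\tfrac12e^{-4p\sigma_j/\alpha}.$$
On this event the data do not depend on $D_{ii}$. Averaging over $D_{ii}$, any estimator then has squared error at least $\sum_{l\ne i}A_{il}^2$ in row $i$. Summing over rows proves (3).

The upper bound in (4) follows from Theorem 2.1. For the lower bound, apply (3) to the spectrum that equals $\min\{\sigma_j,\alpha/p\}$ for $j\le m$ and is zero afterwards. This gives
$$R_\le(\sigma)\ge\tfrac14e^{-4}\sum_{j\le m}\min\{\sigma_j,\alpha/p\}^2 .$$
Next take a diagonal matrix whose first $m$ entries vanish and whose remaining entries are independent and uniform on $\{0,\sigma_j\}$. It belongs to the class, and each entry is unobserved with probability at least $1/2$. Hence $R_\le(\sigma)\ge\frac18\sum_{j>m}\sigma_j^2$. Averaging the two bounds proves (4). $\square$

### A.3 Relative error

**Proof of Theorem 2.3.** Write
$$B=f_\tau(A),\qquad T=\|A-A_k\|_F^2,\qquad U=T+\delta\tau^2 .$$
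We prove the bound $T+C\epsilon U$ whenever
$$240C_0\,\frac\alpha p\Big(\frac1\epsilon+\log\frac k\delta\Big)\le\tau\le\sigma_k .$$
Replacing $\epsilon$ by $\epsilon/C$ then gives the theorem. Note that $\|A-B\|_F^2\le T$. The estimator has three phases, which use independent samples.

*Phase 1.* Run the estimator of Theorem 2.1 at rate $p/2$. By (2), its output $X$ satisfies
$$d:=\mathbb E\|X-B\|_F^2\le C(T+k\tau^2).$$

*Phase 2.* Put $q=12C_0\alpha/\tau$. By Lemma 3.3, a step with threshold $\tau$ and rate $2^iq$, $i\ge0$, replaces $d$ by at most
$$\frac d{12}+\frac{2^{-i}}{12}(2d+2T)\le\frac d4+\frac{2^{-i}}6T .$$
First take $\lceil\log_4(k/\delta)\rceil$ steps with $i=0$, after which $d\le CU$. Then take one step for each $i=1,\dots,\lceil\log_2(1/\epsilon)\rceil$. By induction, $d\le C2^{-i}U$ after step $i$. The total rate of this phase is at most $q(5/\epsilon+\log(k/\delta))\le p/4$. The final iterate $X\in\mathcal K$ satisfies
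$$\mathbb E\|X-B\|_F^2\le C\epsilon U,\qquad\mathbb E\|X-A\|_F^2\le CU .$$

*Phase 3.* Let $Q$ project onto the eigenvectors of $X$ with eigenvalue at least $\tau/2$. Form $Y=A+W$ as in (1) with a fresh sample of rate $p/4$, and output $\widetilde A=(QYQ)_k$.

Since $Q\preceq2X/\tau$, we have $Q_{ii}\le2\alpha/\tau\le\epsilon p$. Also $\|Q(e_ie_j^\top+e_je_i^\top)Q\|_F^2\le4Q_{ii}Q_{jj}$ for the standard basis vectors $e_i$. Conditional independence of the entries of $W$ and (5) give
$$\mathbb E\|QWQ\|_F^2\le2(\epsilon p)^2\cdot\frac4p\,\mathbb E\|X-A\|_F^2\le C\epsilon^2U .$$

Let $u_1,\dots,u_k$ be the leading eigenvectors of $A$. As $\sigma_j\ge\tau$ for $j\le k$, we have $Bu_j=\sigma_ju_j$, and so
$$\|Q^\perp(X-B)u_j\|=\|(X-\sigma_jI)Q^\perp u_j\|\ge\tfrac12\sigma_j\|Q^\perp u_j\|.$$
Hence $\|Q^\perp A_k\|_F^2\le4\|X-B\|_F^2$.

Put $H=QAQ$. From $H\succeq QA_kQ\succeq0$ we get
$$\|H_k\|_F^2\ge\|QA_kQ\|_F^2\ge\|A_k\|_F^2-2\|Q^\perp A_k\|_F^2\ge\|A_k\|_F^2-8\|X-B\|_F^2 .$$
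Optimality of the truncated SVD gives
$$\|\widetilde A-H\|_F\le\|H-H_k\|_F+2\|QWQ\|_F,\qquad \|H-H_k\|_F\le\|H-QA_kQ\|_F\le\sqrt T .$$
Since $\widetilde A=Q\widetilde AQ$, the Pythagorean theorem now yields
$$\begin{aligned}\|\widetilde A-A\|_F^2&=\|A\|_F^2-\|H\|_F^2+\|\widetilde A-H\|_F^2\\&\le\|A\|_F^2-\|H_k\|_F^2+4\sqrt T\,\|QWQ\|_F+4\|QWQ\|_F^2\\&\le T+8\|X-B\|_F^2+4\sqrt T\,\|QWQ\|_F+4\|QWQ\|_F^2 .\end{aligned}$$
The expectation of the last line is at most $T+C\epsilon U$. $\square$

### A.4 General matrices

**Proof of Theorem 2.4.** Pass to the symmetric matrix $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Its absolute value has diagonal blocks $(AA^\top)^{1/2}$ and $(A^\top A)^{1/2}$. Its zero blocks are known, so samples from them can be simulated. Each singular value appears twice, and so does each error in the off-diagonal block. It therefore suffices to treat a symmetric $A$ with $|A|\in\mathcal K$.

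Let $[x]_a=\max\{-a,\min\{x,a\}\}$ and $\phi(x)=[x]_\tau/4$. Replace the step (1) by $Z=Z^+-Z^-$, where $(Z^+,Z^-)$ minimizes
$$\tfrac12\|Z^+-Z^--Y-\phi(X)\|_F^2+\tfrac\tau4\operatorname{tr}(Z^++Z^-)\quad\text{over }\mathcal K\times\mathcal K .$$
Extend $f_\tau$ to an odd function. Put $B=f_\tau(A)$, $B^\pm=(\pm B)_+\in\mathcal K$ and $\Delta=Z-B$. Let $P_\pm$ project onto the eigenvectors of $\pm A$ with eigenvalue at least $\tau/8$. We verify (A.1) and (A.2) with
$$u=\operatorname{tr}(P_+^\perp Z^+)+\operatorname{tr}(P_-^\perp Z^-).$$
The rest of the proofs of Lemma 3.3 and Theorem 2.1 is then unchanged, using $\sigma_j\le\operatorname{tr}|A|\le n\alpha$.

*Proof of (A.1).* The matrix $S=A-B+\phi(B)$ equals $[A]_{\tau/4}$. Hence $\langle S,B\rangle=\frac\tau4\operatorname{tr}|B|$ and $\frac\tau4I\mp S\succeq\frac\tau8P_\pm^\perp$. First-order optimality in the direction of $(B^+,B^-)$ gives
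$$\|\Delta\|_F^2\le\langle W+\phi(X)-\phi(B),\Delta\rangle-\langle\tfrac\tau4I-S,Z^+\rangle-\langle\tfrac\tau4I+S,Z^-\rangle .$$
Since $\phi$ is $\frac14$-Lipschitz, (A.1) follows.

*Proof of (A.2).* Let $M=B^++\tau P_+$ and $M'=Z^++\tau P_+$. Both have diagonal at most $9\alpha$. By the polar decomposition of $P_+M'^{1/2}$, there is a square matrix $V$ with $VV^\top=M'$ and $P_+V=(P_+M'P_+)^{1/2}$. Write
$$P_+M'P_+=J+H,\qquad J=M+P_+\Delta P_+,\qquad H=P_+Z^-P_+ .$$
Then
$$\|V-M^{1/2}\|_F^2=\operatorname{tr}(P_+^\perp Z^+)+\|(J+H)^{1/2}-M^{1/2}\|_F^2 .$$

We compare both square roots with $(J_+)^{1/2}$. The range of $J_+$ lies in that of $P_+$, and $\|J_+-M\|_F\le\|\Delta\|_F$ by Lemma C.4. Lemma 3.2 therefore gives
$$\|(J_+)^{1/2}-M^{1/2}\|_F^2\le\|\Delta\|_F^2/\tau .$$
Since $J+H\succeq0$ and $H\succeq0$, we have $\operatorname{tr}(-J)_+\le\operatorname{tr}H$. Lemma C.5 and $P_+\preceq P_-^\perp$ then give
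$$\|(J+H)^{1/2}-(J_+)^{1/2}\|_F^2\le\|H-(-J)_+\|_*\le2\operatorname{tr}H\le2\operatorname{tr}(P_-^\perp Z^-).$$
Altogether,
$$\|V-M^{1/2}\|_F^2\le\frac2\tau\|\Delta\|_F^2+\operatorname{tr}(P_+^\perp Z^+)+4\operatorname{tr}(P_-^\perp Z^-).$$

The same holds with the signs exchanged, and the two right sides add up to $4\|\Delta\|_F^2/\tau+5u$. Now write
$$\langle W,\Delta\rangle=\langle W,Z^+-B^+\rangle+\langle-W,Z^--B^-\rangle$$
and apply Lemma 3.1 to each term with $b^2=9\alpha$ and $\kappa=\tau/40$. This proves (A.2), because $2\cdot642\cdot9\cdot40\le C_0/2$. $\square$

## Appendix B: Proof of corollaries

Put $\lambda=\alpha/p$. Under the conditions of Theorem 2.2, $\sigma_{m+1}\le\alpha/2\le\lambda/4$. Every $j$ with $\sigma_j\ge\lambda/2$ therefore satisfies $j\le m$ and contributes at least
$$\frac{\lambda^2}{64}\,e^{-4\sigma_j/\lambda}\tag{B.1}$$
to the right side of (3).

**Proof of Corollary 2.1.** We have $1\le\|\sigma\|_2\le2$. Hence the conditions of Theorem 2.2 hold, $\lambda\asymp\mu_0n/N$, and $\lambda\le2$. Put $J=(2/\lambda)^{1/\beta}\ge1$. Splitting the last sum in (2) at $J$ gives the upper bound
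$$C\Big(J\lambda^2+\sum_{j>J}j^{-2\beta}\Big)\le C_\beta\,\lambda^{2-1/\beta}.$$
The interval $[J/2,J]$ contains at least $J/3$ integers. For each of them $\lambda/2\le j^{-\beta}\le2^{\beta-1}\lambda$, so in particular $j\le m$. Summing (B.1) over these $j$ gives the lower bound $c_\beta\lambda^{2-1/\beta}$. $\square$

**Proof of Corollary 2.2.** With $x_j=\sigma_j/\lambda$, the first bound in (2) equals $14\lambda^2\sum_jx_j^2e^{-ch(x_j)}$. Each summand is at most $C\min\{x_j^2,x_j^{-2}\}$, and the $x_j$ form a geometric sequence. The sum is therefore at most $C_\gamma$.

For the lower bound, take the largest $j$ with $\sigma_j\ge\lambda/2$, which exists because $\lambda\le\sigma_1$. It satisfies $\sigma_j<e^\gamma\lambda/2$, so (B.1) is at least $c_\gamma\lambda^2$. $\square$

## Appendix C: Technical lemmas

**Lemma C.1 (Sample splitting).** *If $q_1+\dots+q_L\le p$, then from a sample $\Omega$ of rate $p$ one can generate independent samples $\Omega_1,\dots,\Omega_L\subseteq\Omega$ of rates $q_1,\dots,q_L$.*

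*Proof.* Let $p'=1-\prod_t(1-q_t)\le p$. Keep each observed position $i\le j$ independently with probability $p'/p$. Give each kept position a membership vector drawn from $\bigotimes_t\mathrm{Bernoulli}(q_t)$ conditioned to be nonzero. Give all other positions the zero vector. The membership vectors are then independent and have the unconditioned product law. $\square$

**Lemma C.2 (Grothendieck's inequality [17]).** *There is a constant $K_G<1.783$ such that, for every real matrix $M$ and all unit vectors $u_i,v_j$,*
$$\sum_{i,j}M_{ij}\langle u_i,v_j\rangle\le K_G\max_{s_i,t_j\in\{\pm1\}}\sum_{i,j}M_{ij}s_it_j .$$

**Lemma C.3 (Sudakov–Fernique inequality [1, Theorem 2.2.3]).** *Let $(G_x)$ and $(H_x)$ be continuous Gaussian processes on a compact set. Suppose $\mathbb EG_x=\mathbb EH_x$ and $\operatorname{Var}(G_x-G_y)\le\operatorname{Var}(H_x-H_y)$ for all $x,y$. Then $\mathbb E\sup_xG_x\le\mathbb E\sup_xH_x$.*

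**Lemma C.4 (Functions of symmetric matrices).** *If symmetric matrices $M,M'$ have eigenpairs $(a_i,u_i)$ and $(a_j',v_j)$, then for any function $g$,*
$$\|g(M)-g(M')\|_F^2=\sum_{i,j}\big(g(a_i)-g(a_j')\big)^2\langle u_i,v_j\rangle^2 .$$
*In particular, an $\ell$-Lipschitz function is $\ell$-Lipschitz on symmetric matrices in the Frobenius norm.*

*Proof.* We have $u_i^\top(g(M)-g(M'))v_j=(g(a_i)-g(a_j'))\langle u_i,v_j\rangle$. Square and sum over $i,j$. $\square$

**Lemma C.5 (Powers–Størmer inequality [20]).** *For $M,M'\succeq0$,*
$$\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_* .$$
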